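# Limits on the Recovery of Sparse Binary Causal Graphs from Covariances

Claude

*Autonomous unpublished manuscript*

Spirtes and Glymour (1991) suggested that their PC algorithm might save time on discrete data by using partial correlations. For binary variables, we prove limits on this shortcut and on every method that reads only low-order marginal tables. Take any network on $n$ variables with bounded degree and conditional probabilities bounded away from 0 and 1. We show that *every* acyclic graph whose $v$th vertex has at least $\min(v-1,C\log n)$ parents carries a network with exactly the same means and covariances. That network can be made faithful if no covariance is zero. The exact fit extends to $t$-way tables with $O(t\log n)$ parents. The order $\log n$ cannot be lowered, and for weak correlations we find the least in-degree needed to within one. Already at in-degree four, there is a random family of faithful networks on which no covariance method has fewer expected edge errors than the empty graph. Finally, for almost all parameters, PC with exact partial correlations is correct if and only if every nonadjacent pair is d-separated by at most one vertex. *Keywords*: DAGs, Binary Data, Partial Correlation.

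A covariance matrix is cheap to compute and easy to estimate, and it is often the only part of a data set that is published. In a linear Gaussian model it settles every question of conditional independence. With discrete variables those questions require contingency tables whose size is exponential in the order of the test. Spirtes and Glymour (1991) obtained their running times on a linear version of a discrete network. In their note 5 they raise the possibility that partial correlations, or other aggregate measures, would save enough time on discrete data to justify the resulting errors. The issue remains current, since linear search procedures are applied to nonlinear data under an assumption of "covariance faithfulness" (see Kugler, Henckel, & Weichwald, 2026). We ask how large the errors are, and whether a better use of the same summaries could avoid them.

## The Difficulty with Discrete Data

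Some linear reasoning survives for binary variables. Conditional independence gives a vanishing partial correlation when the conditional means are affine (Baba, Shibata, & Sibuya, 2004), and every function of one binary variable is affine. Danks and Glymour (2001) carried the tetrad representation theorem over to binary networks, while showing that the general trek rule fails. Loh and Wainwright (2013) proved that the inverse covariance matrix of a binary tree model respects the tree, and showed that this can fail on a cycle. These results concern particular statistics. They leave open what some other function of the covariances might reveal.

Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) characterize what can be learned from low-order independence facts. But a table holds more than its independence facts: it may, for example, violate a rank constraint or an inequality implied by a graph. Budroni, Miklin, and Chaves (2016) do work with whole marginals, and obtain indistinguishable structures by gluing them. Gluing supplies independence between variables that are never tabulated together, whereas a covariance matrix tabulates every pair.

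We would like to know which graphs can reproduce *all* the low-order tables of given data. Proposition 1 shows that logarithmically many parents per vertex are enough, however they are chosen. Counting parameters shows only that fewer will not do. It does not give a fit at a prescribed point, on a prescribed graph, or by a faithful distribution. We know of no earlier result of this kind.[1]

## Causal Inference from Low-Order Tables

### Networks and Their Moments

Variables take the values $\pm1$. Write $\chi_T(x)=\prod_{v\in T}x_v$ and $\mu_T=E\chi_T(X)$. The $t$-way tables are equivalent to the moments $\mu_T$ with $|T|\le t$. For $t=2$ they are equivalent to the means and covariances. All quantities below are exact population values.

Graphs are directed and acyclic, with vertices numbered so that parents precede children. A *network* on a graph is a distribution

$$Q_\theta(x)=\prod_v \frac{1+x_v\theta_v(x_{pa(v)})}{2},$$

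where $\theta_v(z)\in[-1,1]$ is the mean of $X_v$ given parent values $z$. As in the source, $I(a,S,b)$ says that $a$ and $b$ are independent given $S$. A network is *faithful* if $I(a,S,b)$ holds only when $S$ d-separates $a$ from $b$. A *trek* is a path without colliders.

We use three standard facts:

1. Almost every $\theta$ is faithful (Meek, 1995).
2. In linear models with uncorrelated errors, the partial correlation $\rho_{ab\cdot S}$ always vanishes if $S$ d-separates $a$ from $b$. Otherwise it is nonzero for almost all parameters (Spirtes, Glymour, & Scheines, 1993).
3. D-separation obeys the graphoid rules, including intersection and contraction (Pearl, 1988).

Fix $t\ge2$. Let $A_v$ be the matrix with a row for each $T\subseteq\{1,\dots,v-1\}$ of size at most $t-1$, a column for each parent configuration $z$, and entries $E[\chi_T\,1\{X_{pa(v)}=z\}]$. It is a polynomial in $\theta_1,\dots,\theta_{v-1}$, and

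$$\mu_{T\cup\{v\}}=(A_v\theta_v)_T. \tag{1}$$

Call a network *regular* if every $A_v$ has independent rows. The Jacobian of the map from parameters to moments is block triangular with diagonal blocks $A_v$, so it is surjective at a regular network.

The *parity network* of a subgraph makes each source of the subgraph an independent fair sign. Each of its other vertices is the product of its parents in the subgraph, and all remaining vertices equal 1. The following construction is due to Geiger and Pearl (1990).

Lemma 1: If $a,b$ are d-connected given $S$, there is a tree consisting of a d-connecting path and, for each of its colliders, a directed *tail* from the collider to $S$, possibly of length zero. The tree meets $S$ only at the tail ends. In its parity network, $X_b$ and the tail ends are independent fair signs, and $X_a$ is their product.

Proof: Choose a d-connecting path, and tails that stop on first reaching $S$, so that the sum of their lengths is least.

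Suppose the tail of $c$ returns to the path, first at $z$. Replace the part of the path between $c$ and $z$ by that part of the tail. If $z$ is now a collider, the rest of the tail serves as its tail. If it is a noncollider, it was one before. The total length has decreased, a contradiction.

Suppose next that the tail of $c$ meets the tail of $c'$, first at $z$. Rerouting the path along the two tails through $z$ again decreases the total. Thus the union is a tree.

If its sources along the path have values $Z_0,\dots,Z_m$, then $X_a=Z_0$, $X_b=Z_m$, and the tail ends have values $Z_{i-1}Z_i$. ∎

### Fitting a Prescribed Graph

Call a graph *$k$-full* if, in some causal order, vertex $v$ has at least $\min(v-1,k)$ parents. An example is the *$k$-chain*, in which these parents are the immediately preceding vertices. Its degree is at most $2k$.

For $0<r<1$, call a distribution *$r$-noisy* if it results from multiplying the coordinates of some random sign vector by independent signs of mean $r$. Independent misclassification at a fixed rate makes any data noisy. The Appendix shows that every network with degree at most $d$ and conditional probabilities at least $\eta>0$ is already $r$-noisy, for an $r$ depending only on $d$ and $\eta$.

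*Proposition 1: For each $r\in(0,1)$ there are $C,\gamma>0$ with the following property. Let $2\le t\le n$ and $Ct\ln(en/t)\le k<n$. For every $r$-noisy distribution $P$ and every $k$-full graph $H$ on its $n$ variables, there is a network $Q$ on $H$ such that:*

*(a) $Q$ has exactly the $t$-way tables of $P$.*

*(b) Every probability of a vertex given its parents lies in $[\gamma,1-\gamma]$. For $v>k$, changing any one parent changes that probability by at least $\gamma$, whatever the values of the other parents.*

*(c) If $I(a,S,b)$ holds in $Q$ and is not a d-separation of $H$, then $|S|\le t-2$ and it also holds in $P$. In particular, for $t=2$, $Q$ is faithful whenever $P$ has no zero covariance.*

The exceptions in (c) are forced by (a).

Proof: We represent the tables by a short random list of sign vectors, or *words*. The first $k$ variables select a word, and each later vertex decodes the selection from its own parents. A separate algebraic step then removes unwanted independence relations. We begin with the construction.

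Lemma 2: There are $C_1,\gamma>0$, depending only on $r$, for which the following holds. Let $F$ be a family of $D$ vertex sets that is closed under subsets and contains all sets of size at most $t$. Let $P$ be $r$-noisy and $H$ be $k$-full, with $C_1\ln D\le k<n$. Then for some $\delta>0$ there is a compact family of regular networks on $H$ that attains every vector of moments on $F\setminus\{\emptyset\}$ within $\delta$, coordinatewise, of that of $P$. The family can be chosen in either of two versions:

- *Noisy version.* Every member satisfies (b) with $2\gamma$ in place of $\gamma$.
- *Noiseless version.* All members are supported on one list of at most $D^{C_1}$ words, any two of which differ on $pa(v)$ for every $v>k$.

Proof of the lemma: Put $\rho=\sqrt r$ and $\epsilon=(1-\rho)/2$. In the noisy version let $s=\rho$ and $g=\min(\rho/2,\epsilon)$. In the noiseless version let $s=1$ and $g=0$. In either case $P$ arises from a $\rho$-noisy distribution $P_1$ by multiplying the coordinates by independent signs of mean $s$. Let $\mu$ denote the moments of $P$. Note that $n\le D$ and that members of $F$ have size at most $\log_2D$.

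*A. Moving one moment.* The distribution $P_1$ is a mixture of product distributions with means $m_i=\pm\rho$. Within one component, and for nonempty $T\in F$, define

$$h(x)=\sum_{W\in F,\ W\supseteq T}\ \prod_{i\in W\setminus T}(-m_i)\prod_{i\in W}\frac{x_i-m_i}{1-\rho^2}.$$

The product over $W$, multiplied by $\chi_{T'}$, has mean $\prod_{i\in T'\setminus W}m_i$ if $W\subseteq T'$, and zero otherwise. Inclusion and exclusion give $E[h\chi_{T'}]=1\{T'=T\}$ for all $T'\in F$. Also $|h|\le D(1-\rho)^{-\log_2D}$. Both properties hold under $P_1$ once $h$ is averaged over the component given $x$. Put

$$\kappa=\frac{(\rho(1-\rho))^{\log_2D}}{D},\qquad \delta=\frac{\kappa}{32D^2},\qquad M=\lceil 8D^2/\delta^2\rceil .$$

For each *label* $(T,\sigma)$, with $\sigma=\pm1$, the measure $(1+\sigma\kappa s^{-|T|}h)P_1$ is a probability distribution bounded by $2P_1$. A word $c$ drawn from it satisfies

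$$E\,[s^{|T'|}\chi_{T'}(c)]=\mu_{T'}+\sigma\kappa\,1\{T'=T\},\qquad T'\in F. \tag{2}$$

The numbers $1/\delta$ and $M$ are bounded by powers of $D$ depending only on $r$.

*B. Random choices.* Draw $M$ independent words for each label. For each $v>k$ and parent configuration $z$, let $\psi_v(z)$ be an independent fair sign if $z$ has an even number of negative entries, and 0 otherwise. For each word $c$, let $Q_c$ be the network with

$$\theta_v=sc_v\quad(v\le k),\qquad \theta_v(z)=sc_v+g\psi_v(z)\quad(v>k).$$

We require three events.

First, for every label and every $T'\in F$, the average of $s^{|T'|}\chi_{T'}(c)$ over its $M$ words is within $\delta$ of (2). By Chebyshev's inequality this fails with probability at most $2D^2/(M\delta^2)\le1/4$.

Second, any two words differ in at least $\epsilon k/2$ places of $pa(v)$, for every $v>k$. Within a component of $P_1$, the coordinates differ from those of a fixed word independently, each with probability at least $\epsilon$. Chernoff's bound gives a failure probability at most $2n(2DM)^2e^{-\epsilon k/8}$.

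Third, for every word and every $T'\in F$, the $T'$ moment of $Q_c$ is within $\delta$ of $s^{|T'|}\chi_{T'}(c)$. This is automatic in the noiseless version. In the noisy version, the average of $Q_c$ over $\psi$ is the product distribution $\bar Q_c$ with means $sc_v$. Moreover,

$$E_\psi[Q_c(x)Q_c(x')]=\bar Q_c(x)\bar Q_c(x')$$

unless $x,x'$ agree on $pa(v)$ for some $v>k$. The exceptional pairs have mass at most $n(1-\epsilon)^k$ on the right. They have the same mass on the left, since both sides sum to one. Each moment therefore has variance at most $2ne^{-\epsilon k}$, and the failure probability is at most $4nD^2Me^{-\epsilon k}/\delta^2$.

For large $C_1$ all three events can occur together. Fix such a choice.

*C. Decoding.* For $v>k$, let $\hat c(z)$ be a word nearest to $z$ on $pa(v)$ in Hamming distance. Under $Q_c$, each $c_uX_u$ has mean at least $s-g\ge\rho/2$ given the earlier variables. A rival word is chosen only if $\sum c_uX_u\le0$, the sum running over the parents at which the two words differ. By the Azuma–Hoeffding inequality this has probability at most $e^{-r\epsilon k/16}$. For large $C_1$, therefore, all vertices decode $c$ with probability at least $1-\delta$.

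Obtain $Q'_c$ from $Q_c$ by using, for $v>k$,

$$\theta_v(z)=s\,\hat c(z)_v+g\psi_v(z). \tag{3}$$

The two networks agree at every $x$ on which all vertices decode $c$. Hence that event has probability at least $1-\delta$ under $Q'_c$ too, and their moments differ by at most $2\delta$.

The functions (3) do not depend on $c$, and the first $k$ vertices of $H$ are all adjacent. *Every mixture of the $Q'_c$ is therefore a network on $H$.*

*D. Exact fit.* Let $N_{T,\sigma}$ be the average of $Q'_c$ over the words with label $(T,\sigma)$. Its moments are within $4\delta$ of (2). Our family consists of the networks

$$Q^u=\sum_{T,\sigma}\frac{1+\sigma u_T}{2(D-1)}N_{T,\sigma},\qquad u\in[-\tfrac12,\tfrac12]^{D-1}.$$

Their moments are $\mu+\kappa u/(D-1)+e(u)$, where $e$ is affine and $\|e(u)\|_\infty\le4\delta$. If $\|\mu'-\mu\|_\infty\le\delta$, the map

$$u\mapsto (D-1)(\mu'-\mu-e(u))/\kappa$$

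sends the cube into itself. By Brouwer's theorem it has a fixed point, and there $Q^u$ has moments $\mu'$.

*E. Regularity.* A linear relation among the rows of $A_v$ gives a polynomial $p=\sum a_T\chi_T$ with $E[p\,f(X_{pa(v)})]=0$ for all $f$. Write $\|a\|=\sum|a_T|$.

Suppose $v>k$, and let $f$ indicate that the word decoded at $v$ has label $(T,\sigma)$. This label has weight at least $1/(4D)$, and decoding fails with probability at most $\delta$. So the mean of $p$ under $N_{T,\sigma}$ is at most $4D\delta\|a\|$ in absolute value. Subtracting the means for the two signs gives

$$2\kappa|a_T|\le(8D+8)\delta\|a\|.$$

Thus $|a_T|\le\|a\|/(4D)$ for each nonempty $T$, and these coefficients contribute at most $\|a\|/4$ in total. Since $Ep=0$, also $|a_\emptyset|\le\|a\|/4$. Hence $a=0$.

If $v\le k$, all predecessors are parents, so $p=0$ almost surely. It then gives a relation among the rows of $A_{k+1}$, and again $a=0$.

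*F. The two versions.* In the noiseless version $Q'_c$ is the point mass at $c$, and there are at most $2DM$ words. In the noisy version $|\theta_v|\le\rho$ for $v\le k$, and $|\theta_v|\le\rho+g\le1-g$ afterwards. Changing one parent changes the second term of (3) by exactly $g$, and the first by 0 or $2\rho$. So $\theta_v$ changes by at least $g$. Take $\gamma=g/4$. This proves the lemma.

We return to the proposition. Let $F_t$ consist of the sets of size at most $t$, so that $\ln|F_t|\le t\ln(en/t)$. The noisy version gives regular parameters $\theta^*$ satisfying (a) and (b), with room to spare in (b). Let $L\le|F_t|^{C_1}$ be the number of words in the noiseless version. Choose $C$ so large that

$$k\ge C_1\ln(|F_t|+80L)\qquad\text{and}\qquad nL2^{-k}\le1/20.$$

Let $a,b$ be d-connected given $S$ in $H$, with $|S|\ge t-1$. We construct a *witness*: a regular network on $H$ that satisfies (a) and violates $I(a,S,b)$.

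*Case 1: $2^{|S|}\le20L$.* Let $U=S\cup\{a,b\}$, which is not in $F_t$. Apply Lemma 2 to $F_t$ together with all subsets of $U$. Shift $\mu_U$ by a small amount $\tau$ and leave the other moments in this family unchanged. The determinant of the $2\times2$ table $Q(x_a,x_b,x_S)$ changes by $\pm\tau2^{-|U|}P(x_S)$. A noisy distribution is positive, so some $\tau$ makes the determinant nonzero.

*Case 2: $2^{|S|}>20L$.* Use the noiseless version for $F_t$. Call $x$ *clear* if it differs from every word on $S$ and on each $pa(v)$ with $v>k$. A uniform $x$ fails to be clear with probability at most $L2^{-|S|}+nL2^{-k}\le1/10$. By averaging, we can reverse the signs of some variables in the parity network of Lemma 1 to obtain a network $\Lambda$ with $\Lambda(\text{clear})\ge9/10$.

Alter $\Lambda$ so that each $v>k$ takes the value $c_v$ whenever its parents match a word $c$. The resulting network $\Lambda'$ agrees with $\Lambda$ on clear points, so $\|\Lambda-\Lambda'\|_1\le1/5$. Its rules for $v>k$ also generate every $Q^u$ from the marginal of $Q^u$ on the first $k$ vertices. Thus

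$$Q=(1-\alpha)Q^u+\alpha\Lambda'$$

is a network on $H$. For small $\alpha>0$ it is regular for every $u$, by compactness, and Lemma 2 supplies a $u$ for which (a) holds.

Suppose $I(a,S,b)$ holds in $Q$. At each $x_S$ that matches no word, the table $\Lambda'(x_a,x_b,x_S)$ then has determinant zero. The corresponding table of $\Lambda$ has two opposite cells equal to $\Lambda(x_S)/2$ and two equal to zero. If the tables were at $\ell_1$ distance less than $\Lambda(x_S)/2$, each of the first two cells of $\Lambda'$ would exceed each of the other two, and the determinant would be nonzero. Summing over these $x_S$ gives $\|\Lambda-\Lambda'\|_1\ge9/20$, a contradiction. So $Q$ is a witness.

It remains to violate all these independence relations at once, near $\theta^*$. Given any real parameter vector $\xi$, define $\theta=\Phi(\xi)$ in causal order by

$$\theta_v=\xi_v+A_v^{\top}(A_vA_v^{\top})^{-1}(b_v-A_v\xi_v).$$

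Here $A_v$ is computed from the $\theta$'s already defined, and $b_v$ lists the moments $\mu_{T\cup\{v\}}$ of $P$. The map $\Phi$ is rational. By (1), its values have the required moments. It is defined at, and fixes, the parameters of every regular network satisfying (a).

For each of our triples, the sum of the squared determinants of its $2\times2$ tables is a polynomial in $\theta$. Its composition with $\Phi$ is a rational function that is nonzero at the witness, and hence nonzero almost everywhere. There are finitely many triples, so we can choose $\xi$ arbitrarily near $\theta^*$ where none of these functions vanishes.

Then $\Phi(\xi)$ satisfies (a), and it satisfies (b) by continuity. Any remaining independence that is not a d-separation has $|S|\le t-2$, and by (a) it holds in $P$. ∎

### The Number of Parents Required

*Proposition 2: (a) If $n2^k<\sum_{j=1}^t\binom nj$, then for almost every distribution $P$, no network of in-degree at most $k$ has the $t$-way tables of $P$.*

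*(b) If $k<n\le2^k-1$, the space of first and second moments contains a neighborhood $O$ of zero such that almost every point of $O$ is attained by a faithful network on each of the $n!$ $k$-chains.*

All distributions near the uniform one are $r$-noisy. Part (a) therefore shows that, for fixed $t$, Proposition 1 needs at least $(t-1)\log_2n-O(1)$ parents. For weak correlations, the least in-degree that fits almost all means and covariances is $\lceil\log_2(n+1)\rceil$ or one less. With 37 variables, six parents suffice and four do not.

Proof: For (a), each of the finitely many graphs has at most $n2^k$ parameters. A polynomial image of its parameter space is a null set of moments.

For (b), let $\alpha$ generate the multiplicative group of the field with $2^k$ elements. The elements $\alpha^1,\dots,\alpha^n$ are distinct and nonzero, and any $k$ consecutive ones form a basis over the two-element field. Put $\theta_v=0$ for $v\le k$. For $v>k$ put $\theta_v=\chi_{B_v}/2$, where $B_v\subseteq pa(v)$ satisfies $\sum_{u\in B_v}\alpha^u=\alpha^v$.

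Then $X_v=(-1)^{\lambda(\alpha^v)}N_v$, where $\lambda$ is a uniform linear functional. The $N_v$ are products of members of a family of independent signs of mean $1/2$, independent of $\lambda$. Hence

$$\mu_T\ne0\quad\text{if and only if}\quad\sum_{u\in T}\alpha^u=0.$$

In particular, all means and covariances vanish.

For $v>k$ and $|T|\le1$, the quantity $E[\chi_T\chi_B]$ is nonzero for exactly one $B\subseteq pa(v)$, and different $T$ give different $B$. So $A_v$ has independent rows. For $v\le k$ this is immediate, and the network is regular.

We may therefore use the moments, together with further coordinates, as smooth coordinates on a product neighborhood of this network. The unfaithful parameters form a null set, so by Fubini's theorem almost every moment vector in that neighborhood is attained faithfully. Intersect the $n!$ relabeled neighborhoods to obtain $O$. ∎

### When Partial Correlations Suffice

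Let *linear PC* be the PC algorithm with $I(a,S,b)$ replaced by $\rho_{ab\cdot S}=0$.

*Proposition 3: If every nonadjacent pair of $G$ is d-separated by at most one vertex, linear PC returns the correct equivalence class for almost every binary network on $G$. Otherwise it returns a false edge for almost every such network.*

Proof: A partial correlation vanishes exactly when a covariance minor, a polynomial in $\theta$, vanishes. It therefore vanishes either identically or on a null set.

Consider the *linear networks* $\theta_v=\sum_u\beta_{uv}x_u$, with small coefficients. Their errors $X_v-\theta_v$ are uncorrelated, so they have the correlation matrices of standardized linear models on $G$. By fact 2, only d-separations can give identically vanishing partial correlations. It now suffices to show that these conditions are equivalent:

(i) Every nonadjacent pair is d-separated by at most one vertex.

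(ii) Every nonadjacent pair has an identically vanishing partial correlation.

(iii) Every d-separation gives an identically vanishing partial correlation.

Condition (i) implies (ii) because conditional means given one binary variable are affine.

Assume (ii), and select one equation $\rho_{ab\cdot S}=0$ for each nonadjacent pair. At the identity matrix, the differential of $\rho_{ab\cdot S}$ is that of the entry $\rho_{ab}$. Near the identity the equations therefore define a manifold of correlation matrices, of dimension equal to the number of edges. The linear networks are immersed in this manifold at $\beta=0$ and have the same dimension, so they fill a neighborhood in it. Thus every network with small $\theta$ has the correlations of a linear model on $G$. This gives (iii) for small $\theta$, and hence identically.

Assume (iii). Let $w,y$ be nonadjacent, with $w$ not a descendant of $y$, and let $\Pi=pa(y)$. In every positive network, $E[X_w\mid X_\Pi]$ must be affine. Otherwise let $f$ be its residual after projection on the affine functions, and reset $\theta_y=\tau f$ with $\tau$ small. Then $y$ is uncorrelated with its parents but has covariance $\tau Ef^2\ne0$ with $w$, contrary to (iii). By continuity, in *every* network on $G$ the mixed second differences of $E[X_w\mid X_\Pi]$ vanish whenever the four configurations involved have positive probability.

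Suppose two members $p,q$ of $\Pi$ are each d-connected to $w$ given the rest of $\Pi$. Take the two trees supplied by Lemma 1. If either has a collider, its parity network makes $X_w$ a product of at least two independent fair members of $\Pi$. This gives a nonzero second difference.

So both trees are treks whose interiors avoid $\Pi$. Follow the second from $q$ until it first meets the other, and add that segment to the first. The result is a tree containing $w$, with $p,q$ as leaves.

- If the meeting vertex has two parents in this tree, its parity network has $X_w=X_pX_q$, with $X_p,X_q$ independent and fair.
- Otherwise no vertex has two parents, and the tree supports every Markov field on its skeleton. Give all its vertices except $p,q$ one common sign of mean $1/2$, and let $p,q$ be independently corrupted copies. As the corruption tends to zero, the four conditional means of $X_w$ tend to $1,\frac12,\frac12,-1$.

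Both cases give a nonzero second difference. Hence at most one parent $p$ is d-connected to $w$ given the others. If there is none, take any parent as $p$; if $\Pi$ is empty, (i) is immediate for this pair. By intersection, $p$ d-separates $w$ from $\Pi\setminus\{p\}$. Since $\Pi$ d-separates $w$ from $y$, contraction shows that $p$ alone does. This is (i). ∎

*Proposition 4: If nonadjacent vertices $a,b$ are joined by two treks with no common interior vertex, then for almost every binary network no partial correlation of $a$ and $b$ vanishes.*

Proof: Fix $S$. We need only one positive network with $\rho_{ab\cdot S}\ne0$. We may suppose that $S$ meets both treks, since otherwise $a,b$ are d-connected. Make all vertices off the treks independent fair signs. The treks form a cycle, which must have a collider at $a$ or $b$. Say $b$ is one, with neighbors $p,q$ on the cycle, and put $\theta_b=x_px_q/2$.

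Suppose $a$ is also a collider, with neighbors $p',q'$. Put $\theta_a=x_{p'}x_{q'}/2$, and let the interiors of the treks be independent symmetric chains of noisy copies. Then $a,b$ are correlated with each other and with nothing else.

Otherwise the cycle without $b$ is a trek from $p$ to $q$, and it supports any Markov chain. Let $s,s'$ be the members of $S$ nearest to $a$ on either side. As in the preceding proof, choose a positive chain between $s$ and $s'$ for which $E[X_a\mid X_s,X_{s'}]$ is not affine. Let $e$ be the residual of $X_a$ on $1,X_s,X_{s'}$. Then $E[eX_sX_{s'}]\ne0$.

A chain variable beyond $s$ or $s'$ has conditional mean, given this segment, affine in the nearer endpoint. It is therefore uncorrelated with $e$, and $e$ is the residual of $X_a$ on all of $S$. The partial covariance of $a,b$ is thus $E[eX_pX_q]/2$. As the links outside the segment approach exact copying, this tends to $E[eX_sX_{s'}]/2\ne0$. ∎

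### An Application to the Proposed Shortcut

The shortcut can cost time as well as accuracy. Take the graph $1\to2\to\cdots\to n$ with the extra edge $1\to n$, where $n\ge4$. Its degree is two. With true independence tests, PC finishes after order two, using $O(n^4)$ tests. By Proposition 4, for almost all parameters linear PC leaves vertex $n$ adjacent to every other vertex. For each of these pairs, every remaining vertex is adjacent to $n$ and lies on a path between the pair. Linear PC consequently performs at least $(n-1)2^{n-2}$ tests.

At degree three, nearly every reported edge can be false. Take a directed chain $x_1,\dots,x_{3m}$, and for $i\le m$ add a common child $y_i$ of $x_i$ and $x_{2m+i}$. There are $5m-1$ true edges. For almost all parameters, Proposition 4 gives at least $m(2m-1)$ false ones.

From in-degree four onward there are families on which no other use of the covariances helps. Divide the variables into independent blocks of size $m=2^k-1$, and generate each block as follows:

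1. Draw its moments uniformly from a bounded neighborhood $O$ as in Proposition 2.
2. Independently draw a uniform ordering, and form its $k$-chain.
3. Draw the further coordinates in the proof of Proposition 2 from a density.

Given the graph, the parameters have a density. The network is thus almost surely faithful, and PC with true independence facts recovers its equivalence class. Yet the means and covariances are *independent of the graph*. Given them, a pair within a block is adjacent with probability

$$p_k=\frac{km-k(k+1)/2}{\binom m2}.$$

For any procedure that reads only these summaries, the expected number of true edges reported is at most $p_k$ times the expected number reported. For $k\ge4$ we have $p_k<1/2$ (Table 1), so reporting no edges minimizes the expected sum of omitted and false edges. The competing graphs are isomorphic, so a preference for simpler models does not help.

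Table 1

| In-degree $k$ | Block size | Edges per block | Pairs per block | $p_k$, rounded up |
|---|---|---|---|---|
| 4 | 15 | 50 | 105 | 0.48 |
| 6 | 63 | 357 | 1,953 | 0.19 |
| 8 | 255 | 2,004 | 32,385 | 0.07 |
| 10 | 1,023 | 10,175 | 522,753 | 0.02 |

The correlations in this family are weak. Proposition 1 has no such restriction, but it needs more parents.[2] We have not determined which individual graphs of bounded degree are generically identified by their covariances when arbitrary computation is allowed.

## Appendix

Lemma 3: A network $P$ with degree at most $d$ and conditional probabilities at least $\eta>0$ is $r$-noisy for $r=(1-\lambda)/(1+\lambda)$, where $\lambda=\eta^{d+1}2^{-d^2-1}$.

Proof: Write $x^W$ for $x$ with the coordinates in $W$ reversed, and put

$$Z_U(x)=\sum_{W\subseteq U}(-\lambda)^{|W|}P(x^W).$$

We show by induction on $|U|$ that $Z_U>0$ and that $\lambda Z_U(x^{\{i\}})\le Z_U(x)/2$ for $i\notin U$.

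For $j\in U$,

$$Z_U(x)=Z_{U\setminus j}(x)-\lambda Z_{U\setminus j}(x^{\{j\}}).$$

By induction this lies between $Z_{U\setminus j}(x)/2$ and $Z_{U\setminus j}(x)$, and so is positive.

Let $U'$ be $U$ without the parents, children, and co-parents of $i$. At most $d^2$ vertices are removed. For $W\subseteq U'$, the ratio $P(x^{W\cup\{i\}})/P(x^W)$ does not depend on $W$ and is at most $\eta^{-d-1}$. Hence

$$Z_U(x^{\{i\}})\le Z_{U'}(x^{\{i\}})\le\eta^{-d-1}Z_{U'}(x)\le\eta^{-d-1}2^{d^2}Z_U(x),$$

which completes the induction.

With $V$ the whole vertex set, $(1-\lambda)^{-n}Z_V$ is therefore a probability distribution. Reversing each of its coordinates independently with probability $\lambda/(1+\lambda)$ returns $P$. Indeed, a coordinate reversal $J$ satisfies $(1+\lambda J)(1-\lambda J)=1-\lambda^2$. ∎

## Notes

1. Several ingredients are borrowed. Koller and Megiddo (1994) match prescribed probabilities on a small support. The decoding step is Shannon's random coding argument. The sequences in Proposition 2 are noisy shift-register sequences (Golomb, 1967). The induction in the Appendix follows the one used for the Lovász local lemma (see Scott & Sokal, 2005).

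2. The constant $C$ in Proposition 1 is large and has not been optimized. Part (b) bounds the direct effects from below, but part (c) asserts only exact faithfulness, with no lower bound on every conditional dependence. None of the results restricts aggregate statistics computed from tables of high order.
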